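\documentclass[11pt]{article}

\usepackage[margin=2.12cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{bm}
\usepackage[titletoc,title]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\one}{\bm{1}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Line flows in stochastic transport networks\\with prescribed load-sharing factors}
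\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the transport network model of Zocca and Zwart, $k$ controllable loads absorb fixed shares of a random power mismatch, and a scaling law describes their effect on the total loss. We ask what they can achieve on each individual line. We use the DC power flow model and assume that no nodal fluctuation is negatively correlated with the mismatch. For every connected network and all prescribed positive shares, the largest being $w$, the loads can be placed, possibly several at one node, so that every line flow differs from its value under optimal control of all nodes by at most $w/(1+w)$ times the size of the mismatch. For equal shares this fraction is $1/(k+1)$, which is best possible. If the loads may only be installed at nodes with fluctuations, we obtain the bound $O(w\log(e/w))$ and show that, for equal shares, the logarithm cannot be removed.
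\end{abstract}

\section{Introduction}
\label{sec1}
A power grid is a transport network whose operator cannot choose the routes. Once the injections at the nodes are given, Kirchhoff's laws determine the flow on every line. When demand and renewable generation fluctuate, the resulting mismatch has to be absorbed by controllable loads, and the location of these loads decides which lines carry the balancing power.

Zocca and Zwart~\cite{ZZ} study this situation when every controllable load absorbs a fixed fraction of the mismatch. They identify the load-sharing factors that minimize the expected total loss if all nodes are controllable. They also show that a few controllable loads come close to this benchmark. For i.i.d.\ fluctuations in a large network, $k$ loads with equal shares give a loss due to fluctuations that exceeds the benchmark by a factor $1+1/k$, on average over their locations and whatever the network. Line limits are left out of this analysis. They appear in an extended model, together with a heuristic argument that reducing the loss should also relieve the most loaded lines.

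The question addressed here is whether a network-independent law also holds \textit{line by line}. Suppose that the shares of $k$ controllable loads have been fixed, for instance by their ratings or by contract. Can the loads be placed so that the flow on every line is close to what it would be if all nodes were controllable? Random locations leave an error of order $k^{-1/2}$ times the mismatch, already on a path. The locations that minimize the loss can leave an error that does not decrease with $k$ at all.

We prove that the answer is nevertheless positive in the DC model, provided that no nodal fluctuation is negatively correlated with the total mismatch and that several loads may be connected to one node. If $w$ is the largest share, some placement has an error of at most $w/(1+w)$ times the size of the mismatch, on every line and for every realization of the fluctuations. This is less than the effort of the largest single load, and it does not depend on the size, topology or susceptances of the network. For equal shares the constant is $1/(k+1)$ and cannot be lowered. For uncorrelated fluctuations the same placement also achieves the factor $1+w$ for the total loss. It is found by minimizing the expected loss plus a correction, which charges each load for the loss that would arise if it had to balance the network alone.

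This placement may use junction nodes that have no fluctuations of their own, and that freedom turns out to be necessary. If only nodes with fluctuations can host a load, we obtain an error of order $w\log(e/w)$, again for all networks. For equal shares we construct networks of maximum degree three in which the order $(\log k)/k$ cannot be improved.

The effect of participation factors on line flows is central to chance-constrained and variance-aware optimal power flow~\cite{BCH,BS}, where the locations are given and the factors are continuous variables. Our problem is discrete. It resembles the theorem of Dinitz, Garg and Goemans~\cite{DGG}, by which a single-source flow can be made unsplittable while increasing each arc flow by at most the largest demand. There the terminals are fixed and the routes are chosen, whereas here only the terminals can be chosen. For equal shares one could use general discrepancy theory. The minors of the matrix of power transfer distribution factors are bounded by one, so the determinant bounds of~\cite{LSV,JR} lead to an error of order $(\log n)/k$ in a network with $n$ nodes. This is the best bound that we know how to extract from the literature. Our results remove its dependence on $n$ and allow unequal shares.

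Well-distributed sets of vertices have also been studied for numerical integration on graphs~\cite{LS,Brown,CM}, often through energy minimization, with error bounds that involve the spectrum or norms depending on the graph. Our correction to the energy was suggested by the resistance curvature of~\cite{DL}. For restricted locations we combine iterated rounding in the manner of Beck and Fiala~\cite{BF} and Bohus~\cite{Bohus} with the idea of an approximately stable committee~\cite{JMW,SNL}. The matching lower bound embeds the three permutations of Newman and Nikolov~\cite{NN} in an electrical network.

Section~\ref{sec2} sets up the model and Section~\ref{sec3} contains the main result. Section~\ref{sec4} derives scaling laws from it, and Section~\ref{sec5} treats restricted locations. Section~\ref{sec6} gives examples, including those that show sharpness, and Section~\ref{sec7} lists what remains open. The proofs are in the appendices.

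\section{Model description}
\label{sec2}
Let $G=(V,E)$ be a connected simple graph with $n\geq 2$ nodes and a susceptance $\beta_\ell>0$ on each line $\ell\in E$. Let $L$ be its weighted Laplacian, $L^+$ the pseudoinverse of $L$, and $\be_i$ the $i$-th unit vector. Throughout the paper we write
\[
	\ip{\bx}{\by}:=\bx^T L^+\by, \qquad \|\bx\|^2:=\ip{\bx}{\bx}, \qquad R_{a,b}:=\|\be_a-\be_b\|^2,
\]
so that $R_{a,b}$ is the effective resistance between $a$ and $b$. A load profile $\pp\in\R^n$ is \textit{balanced} if $\one^T\pp=0$. In the DC approximation such a profile produces the flow $\beta_\ell\ip{\be_a-\be_b}{\pp}$ on the line $\ell=(a,b)$, and the total loss $\frac12\|\pp\|^2$.

\subsection{Stochastic fluctuations and placements}
As in~\cite{ZZ}, the load profile is the sum of a balanced nominal profile $\bmu$ and a random vector $\bo$ with mean zero and covariance matrix $\Sigma$. The set of nodes with fluctuations is $S:=\{i:\Sigma_{i,i}>0\}$. The total mismatch is $\Omega:=\one^T\bo$, and we assume that $\sigma^2:=\var(\Omega)>0$. A \textit{load-sharing vector} is a vector $\ba\in\R^n$ with $\one^T\ba=1$. It gives the balanced net profile
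\[
	\pp(\ba)=\bmu+\bo-\Omega\,\ba .
\]
We denote the corresponding line flows by $f_\ell(\ba)$, and the expected loss due to fluctuations by
\[
	\E\cH_s(\ba):=\tfrac12\E\|\pp(\ba)\|^2-\tfrac12\|\bmu\|^2 .
\]
When all nodes are controllable, this loss is minimized~\cite{ZZ} by the load-sharing vector
\[
	\bpi:=\frac{\Sigma\one}{\sigma^2}.
\]
Our standing assumption is that $\bpi$ is a probability vector, that is,
\begin{equation}
\label{eq:assumption}
	\mathrm{Cov}(\omega_i,\Omega)\geq 0 \qquad \text{for every } i\in V.
\end{equation}

We are given $k$ controllable loads with prescribed \textit{shares} $w_1,\dots,w_k>0$ that sum to one, and we set $w:=\max_j w_j$. A \textit{placement} is a tuple $(b_1,\dots,b_k)\in V^k$. Its load-sharing vector is
\[
	\ba=\sum_{j=1}^k w_j\be_{b_j}.
\]

\subsubsection*{Model discussion}
Assumption~\eqref{eq:assumption} holds for uncorrelated fluctuations with arbitrary variances, and more generally whenever all correlations are non-negative. It cannot simply be dropped. If $\pi_i<0$ at a node of degree one, every placement changes the flow on the adjacent line by at least $|\pi_i\Omega|$, however large $k$ is.

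A placement may connect several loads to the same node. In this respect it is more general than the subsets of $k$ distinct nodes used in the scaling law of~\cite{ZZ}. We return to distinct nodes in Section~\ref{sec5}.

\subsection{Excess line flow: definition and properties}
For a line $\ell=(a,b)$ and a load-sharing vector $\ba$, define
\[
	d_\ell(\ba):=\beta_\ell\ip{\be_a-\be_b}{\bpi-\ba}, \qquad \Delta(\ba):=\max_{\ell\in E}|d_\ell(\ba)|.
\]
We call $\Delta(\ba)$ the \textit{excess line flow} of $\ba$. To bound it we consider all pairs of nodes, adjacent or not. For $a\neq b$, let $\bh_{a,b}\in\R^n$ be the vector with entries
\[
	h_{a,b}(i):=\frac{\ip{\be_a-\be_b}{\be_i-\be_b}}{R_{a,b}} .
\]
This is the voltage at $i$ when $a$ is held at one and $b$ at zero. Equivalently, it is the probability that the random walk on $G$ started at $i$ reaches $a$ before $b$, see~\cite{DS}. For a balanced vector $\bz$ we set
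\[
	D(\bz):=\max_{a\neq b}|\bh_{a,b}^T\bz| .
\]
The following elementary facts, proved in Appendix~\ref{app:a}, explain the role of these quantities.

\begin{proposition}[Comparison with full controllability]
\label{prop:basic}
For every load-sharing vector $\ba$ and every line $\ell=(a,b)$,
\begin{align}
	f_\ell(\ba)&=f_\ell(\bpi)+\Omega\, d_\ell(\ba), \label{eq:path}\\
	\var f_\ell(\ba)&=\var f_\ell(\bpi)+\sigma^2 d_\ell(\ba)^2, \label{eq:var}\\
	\E\cH_s(\ba)&=\E\cH_s(\bpi)+\tfrac{\sigma^2}{2}\|\ba-\bpi\|^2. \label{eq:loss}
\end{align}
Moreover, $d_\ell(\ba)=\beta_\ell R_{a,b}\,\bh_{a,b}^T(\bpi-\ba)$ and $\beta_\ell R_{a,b}\leq 1$, so that $\Delta(\ba)\leq D(\bpi-\ba)$.
\end{proposition}

By~\eqref{eq:var}, the vector $\bpi$ minimizes the variance of every line flow at once, which makes it the natural benchmark for each line. By~\eqref{eq:path}, a margin of $\Delta(\ba)|\Omega|$ on every line suffices to replace $\bpi$ by $\ba$ without violating a line limit.

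\section{Placement of the controllable loads}
\label{sec3}
For $\eps\geq 0$ consider the objective
\begin{equation}
\label{eq:psi}
	\Psi_\eps(\ba):=\|\ba-\bpi\|^2+\eps\sum_{i\in V}\alpha_i\|\be_i-\bpi\|^2 .
\end{equation}
In view of~\eqref{eq:loss}, minimizing $\Psi_\eps$ over placements is the same as minimizing
\[
	\E\cH_s(\ba)+\eps\sum_{j=1}^k w_j\,\E\cH_s(\be_{b_j}).
\]
The first term is the expected loss of the placement. The second is a weighted average of the losses that would arise if a single one of the loads absorbed the whole mismatch. Our main result says that the right weight for this correction is the largest share.

\begin{theorem}[Line flows with $k$ controllable loads]
\label{thm:main}
Assume~\eqref{eq:assumption} and let $\eps=w$. Let $\ba$ be the load-sharing vector of a placement that minimizes $\Psi_\eps$ over $V^k$. Then, for all nodes $a\neq b$,
\begin{equation}
\label{eq:main}
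	\bh_{a,b}^T(\bpi-\ba)\leq\min\{q,\ \eps(1-q)\}, \qquad \text{where } q:=\bh_{a,b}^T\bpi .
\end{equation}
Consequently,
\begin{equation}
\label{eq:main2}
	\Delta(\ba)\leq D(\bpi-\ba)\leq\frac{\eps}{1+\eps}.
\end{equation}
In particular, if the shares are equal, then for every line $\ell$ and every realization of the fluctuations
\[
	|f_\ell(\ba)-f_\ell(\bpi)|\leq\frac{|\Omega|}{k+1}.
\]
\end{theorem}

The constant $1/(k+1)$ is optimal for every $k$. For any other vector of shares, the bound $w/(1+w)$ is within a factor two of optimal. Both facts are shown in Subsection~\ref{sub:sharp}.

The result has a familiar form when $G$ is a tree and the shares are equal. For a line $(a,b)$, the vector $\bh_{a,b}$ is then the indicator of one side of that line. Inequality~\eqref{eq:main}, applied in both directions, says that a side of $\bpi$-mass $q$ contains between $(k+1)q-1$ and $(k+1)q$ loads. On a path, the loads therefore sit at the quantiles of $\bpi$ of orders $1/(k+1),\dots,k/(k+1)$. Theorem~\ref{thm:main} provides equally accurate quantiles on every weighted graph, with hitting probabilities in place of half-lines.

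The proof, given in Appendix~\ref{app:b}, has two steps. Since no load can be moved profitably, we obtain an inequality for the pairs $(a,b)$ in which $b$ hosts a load. The correction in~\eqref{eq:psi} gives this inequality a form that the maximum principle extends to all pairs. Only the fact that $\bpi$ is a probability vector is used. The theorem can therefore also be used to imitate any other non-negative load-sharing vector, such as one computed with line limits and costs taken into account.

\subsection{Finding a placement by local search}
A global minimizer of $\Psi_\eps$ is not needed. Given a placement and $\eps\geq w$, define
\begin{equation}
\label{eq:g}
	g(a,b):=\ip{\be_a-\be_b}{\ba+\eps\be_a-(1+\eps)\bpi}.
\end{equation}
We call the placement \textit{$\eps$-stable} if $g(a,b_j)\geq 0$ for every node $a$ and every load $j$.

\begin{proposition}[Local search]
\label{prop:search}
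Assume~\eqref{eq:assumption} and let $\eps\geq w$. Start from any placement and, as long as $g(a,b_j)<0$ for some $a$ and $j$, move load $j$ to node $a$. This procedure stops at an $\eps$-stable placement, and every $\eps$-stable placement satisfies~\eqref{eq:main} and~\eqref{eq:main2}. If $\eps>w$, the number of moves is at most
\[
	\frac{(1+\eps)\,n^2}{(\eps-w)\min_j w_j}\cdot\frac{\max_\ell\beta_\ell}{\min_\ell\beta_\ell}.
\]
\end{proposition}

For equal shares and $0<\eta\leq1$, the choice $\eps=(1+\eta)/k$ gives $\Delta(\ba)\leq(1+\eta)/(k+1)$. The number of moves is then at most $3k^2n^2/\eta$ times the ratio of the largest to the smallest susceptance.

\section{Scaling properties of the loss and of the line variances}
\label{sec4}
By~\eqref{eq:var}, the placement of Theorem~\ref{thm:main} with equal shares adds at most $\sigma^2/(k+1)^2$ to the variance of each line flow. The next theorem, proved in Appendix~\ref{app:c}, gives relative bounds for the same placement.

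\begin{theorem}[Aggregate and line-by-line scaling laws]
\label{thm:scaling}
Suppose that the fluctuations are uncorrelated, and let $\ba$ be as in Theorem~\ref{thm:main}. Then
\[
	\E\cH_s(\ba)\leq(1+w)\,\E\cH_s(\bpi).
\]
If in addition all $n$ nodes have the same variance, then for every line $\ell$
\[
	\var f_\ell(\ba)\leq\Big(1+\frac{n\,w^2}{1+w^2}\Big)\var f_\ell(\bpi).
\]
\end{theorem}

For equal shares the two factors are
\[
	1+\frac1k \qquad\text{and}\qquad 1+\frac{n}{k^2+1}.
\]
The first is the factor that~\cite{ZZ} obtains for i.i.d.\ fluctuations, as the large-network limit of an average over locations. It thus remains attainable when all line flows are kept under control.

The second factor depends on $n$, and this is unavoidable: on the complete graph it cannot be brought below $1+n/(2k^2)$ for any $k<n$, see Subsection~\ref{sub:sharp}. For i.i.d.\ fluctuations, a number of loads independent of $n$ brings the total loss within a fixed percentage of the benchmark. To do the same for the variance of every line, order $\sqrt n$ loads are sufficient and, in the worst case, necessary.

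\section{Extension to restricted locations}
\label{sec5}
An operator may be able to install controllable loads only where there is fluctuating demand or generation. The next theorem, proved in Appendix~\ref{app:d}, shows that this restriction costs at most a logarithmic factor, which does not depend on the network.

\begin{theorem}[Loads at nodes with fluctuations]
\label{thm:restricted}
Assume~\eqref{eq:assumption}. For any shares there is a placement in $S^k$ whose load-sharing vector satisfies
\[
	\Delta(\ba)\leq D(\bpi-\ba)\leq 40\,w\ln(e/w).
\]
If the shares are equal, the placement can be chosen so that each node $i$ hosts either $\lfloor k\pi_i\rfloor$ or $\lceil k\pi_i\rceil$ loads.
\end{theorem}

In particular, for i.i.d.\ fluctuations at all nodes and $k\leq n$, there are $k$ \textit{distinct} nodes for which equal sharing has an excess line flow of at most $40\ln(ek)/k$. This is exactly the class of controls in the scaling law of~\cite{ZZ}.

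The logarithm in Theorem~\ref{thm:restricted} cannot be removed in general. We have not tried to optimize the constants in either bound.

\begin{theorem}[Necessity of the logarithm]
\label{thm:lower}
For every $k\geq1$ there is a network with $8k$ nodes and maximum degree at most three, with i.i.d.\ fluctuations on a set $S$ of $2k$ nodes and none elsewhere, in which every placement in $S^k$ with equal shares satisfies
\[
	\Delta(\ba)\geq\frac{\ln(ek)}{20\,k}.
\]
\end{theorem}

The network, described in Appendix~\ref{app:e}, consists of three paths of very high susceptance. Every node of $S$ is attached to all three, in three different orders. By Theorem~\ref{thm:main}, the excess line flow drops to at most $1/(k+1)$ once the nodes of the paths may be used. Under full controllability these nodes take no part in the balancing, since $\pi_i=0$ outside $S$. With prescribed shares, access to them improves the excess line flow by a factor that is unbounded in $k$.

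\section{Examples}
\label{sec6}
All susceptances in this section equal one unless stated otherwise.

\subsection{Sharpness of the bounds}
\label{sub:sharp}
Consider a star with $k+1$ leaves, with i.i.d.\ fluctuations at the leaves and none at the center. Any load-sharing vector supported on at most $k$ nodes vanishes at some leaf, and the line to that leaf has $|d_\ell(\ba)|=1/(k+1)$. The constant in Theorem~\ref{thm:main} for equal shares could therefore not be improved even if the shares were free to choose. For i.i.d.\ fluctuations at all nodes, the same value is approached by replacing each leaf with a long path.

Now let the shares be arbitrary, and consider a path with i.i.d.\ fluctuations. The node $i$ that hosts the largest load has $\alpha_i-\pi_i\geq w-1/n$ and at most two lines. Hence every placement has $\Delta(\ba)\geq(w-1/n)/2$, which tends to $w/2$ as $n\to\infty$.

Finally, consider the complete graph on $n>k$ nodes with i.i.d.\ fluctuations. Here $\bh_{a,b}$ equals $1/2$ outside $\{a,b\}$. Any load-sharing vector supported on at most $k$ nodes has $\alpha_a\geq1/k$ and $\alpha_b=0$ for some $a$ and $b$. For $\ell=(a,b)$, identity~\eqref{eq:ratio} below gives
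\[
	\frac{\var f_\ell(\ba)}{\var f_\ell(\bpi)}=1+\frac{n(\alpha_a/2)^2}{1/2}\geq1+\frac{n}{2k^2}.
\]

\subsection{Random and loss-minimizing placements}
Take a path with an even number of nodes and i.i.d.\ fluctuations, and place $k$ equal loads on a uniformly random set of $k$ nodes. The number of loads in the left half is hypergeometric, so the central line has
\[
	\E\,d_\ell(\ba)^2=\frac{n-k}{4k(n-1)},
\]
where the expectation is over the placement. For $k\leq n/2$ this is of order $1/k$, whereas Theorem~\ref{thm:main} gives $d_\ell(\ba)^2\leq1/(k+1)^2$.

Minimizing the loss alone can be much worse. Let $k$ be even, and join the centers of two stars, each with $k/2$ leaves, by a line $\ell$ of susceptance $k^2$. Let the fluctuations be independent, with variance one at the leaves of the first star, two at the leaves of the second, and zero at the centers. Then $\pi_i$ equals $2/(3k)$ or $4/(3k)$ at the leaves, and
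\[
	\|\ba-\bpi\|^2=\sum_{i\text{ leaf}}(\alpha_i-\pi_i)^2+\frac{d_\ell(\ba)^2}{k^2}.
\]
With equal shares, putting one load on each leaf minimizes every term of the sum and gives $|d_\ell(\ba)|=1/6$. Any other arrangement increases the sum by at least $1/(3k^2)$ and saves at most $1/(36k^2)$ in the last term. Every loss-minimizing placement therefore has $\Delta(\ba)\geq1/6$, however large $k$ is. The correction in~\eqref{eq:psi} thus cannot be omitted.

\section{Concluding remarks}
\label{sec7}
Under assumption~\eqref{eq:assumption}, the worst case over all networks of the smallest excess line flow attainable with $k$ equal loads is exactly $1/(k+1)$ if the loads can be connected anywhere. It is of order $(\log k)/k$ if they are confined to the nodes with fluctuations. Both upper bounds extend to unequal shares, with the largest share in place of $1/k$.

Two questions are left open. The first concerns i.i.d.\ fluctuations at all nodes when the $k$ equal loads must occupy distinct nodes. Our bounds place the worst-case excess line flow between $1/(k+1)$ and $40\ln(ek)/k$, and Theorem~\ref{thm:lower} does not apply, because every node is available. The second is whether a placement as in Theorem~\ref{thm:main} can be found in polynomial time when the susceptances or the shares have an exponentially large range.

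\appendix
\appendixpage

\section{Properties of the excess line flow}
\label{app:a}
We use the following standard fact repeatedly.

\begin{lemma}[Maximum principle]
\label{lem:max}
Let $A\subseteq V$ be non-empty, and let $\bphi\in\R^n$ satisfy $(L\bphi)_i\leq0$ for all $i\notin A$. Then $\bphi$ attains its maximum on $A$.
\end{lemma}
\begin{proof}
Suppose that the maximum is attained at $i\notin A$. All terms of $(L\bphi)_i=\sum_j\beta_{i,j}(\phi_i-\phi_j)$ are non-negative, so they all vanish and the maximum is also attained at every neighbor of $i$. Since $G$ is connected, repeating this argument leads to a node of $A$.
\end{proof}

For $a\neq b$, the definition of $\bh_{a,b}$ gives $h_{a,b}(a)=1$, $h_{a,b}(b)=0$ and $L\bh_{a,b}=(\be_a-\be_b)/R_{a,b}$. Together with Lemma~\ref{lem:max}, applied to $\pm\bh_{a,b}$ with $A=\{a,b\}$, it also gives
\begin{equation}
\label{eq:h}
	\bm 0\leq\bh_{a,b}\leq\one, \qquad \bh_{a,b}+\bh_{b,a}=\one, \qquad \ip{\be_a-\be_b}{\bz}=R_{a,b}\,\bh_{a,b}^T\bz \quad\text{if } \one^T\bz=0 .
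\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
We have $\pp(\ba)=\pp(\bpi)+\Omega(\bpi-\ba)$, which gives~\eqref{eq:path}. Moreover, $\E\Omega=0$ and $\E[\Omega\,\pp(\bpi)]=\Sigma\one-\sigma^2\bpi=\bm 0$. The cross terms therefore vanish when we expand the variance and the loss, which gives~\eqref{eq:var} and~\eqref{eq:loss}. The formula for $d_\ell(\ba)$ follows from~\eqref{eq:h}. Finally,
\[
	\frac{1}{R_{a,b}}=(L\bh_{a,b})_a=\sum_j\beta_{a,j}\big(1-h_{a,b}(j)\big)\geq\beta_{a,b}. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:search}}
\label{app:b}
In this appendix $\bpi$ is an arbitrary probability vector and $\eps\geq w$.

\paragraph{Existence of stable placements.}
Moving load $j$ from $b=b_j$ to a node $a$ changes $\ba$ into $\ba'=\ba+w_j(\be_a-\be_b)$. Expanding the squares, we find
\begin{align*}
	\|\ba'-\bpi\|^2-\|\ba-\bpi\|^2&=2w_j\ip{\be_a-\be_b}{\ba-\bpi}+w_j^2R_{a,b},\\
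	\|\be_a-\bpi\|^2-\|\be_b-\bpi\|^2&=2\ip{\be_a-\be_b}{\be_a-\bpi}-R_{a,b}.
\end{align*}
Adding $\eps w_j$ times the second identity to the first yields
\begin{equation}
\label{eq:move}
	\Psi_\eps(\ba')-\Psi_\eps(\ba)=2w_j\,g(a,b)-w_j(\eps-w_j)R_{a,b}.
\end{equation}
Since $w_j\leq\eps$, a move with $g(a,b)<0$ strictly decreases $\Psi_\eps$. Hence every minimizer of $\Psi_\eps$ is $\eps$-stable. As there are finitely many placements, the local search also stops at an $\eps$-stable placement.

\paragraph{Stability extends to all pairs.}
Take an $\eps$-stable placement and let $B=\{b_1,\dots,b_k\}$. Fix a node $a$, and define
\begin{equation}
\label{eq:phi}
	\bz^a:=\ba+\eps\be_a-(1+\eps)\bpi, \qquad \bphi^a:=L^+\bz^a .
\end{equation}
The vector $\bz^a$ is balanced, so $L\bphi^a=\bz^a$. By~\eqref{eq:g}, we have $g(a,b)=\phi^a_a-\phi^a_b$ for every $b\in V$. For $i\notin B\cup\{a\}$,
\[
	(L\bphi^a)_i=-(1+\eps)\pi_i\leq0 .
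\]
By Lemma~\ref{lem:max}, the maximum of $\bphi^a$ is attained on $B\cup\{a\}$. Stability says that $\phi^a_a\geq\phi^a_b$ for all $b\in B$, so the maximum is attained at $a$. Therefore
\begin{equation}
\label{eq:allpairs}
	g(a,b)\geq0 \qquad\text{for all } a,b\in V.
\end{equation}

\paragraph{The bounds.}
Let $a\neq b$, and set $q=\bh_{a,b}^T\bpi$ and $\delta=\bh_{a,b}^T(\bpi-\ba)$. By~\eqref{eq:h} and~\eqref{eq:allpairs},
\[
	0\leq\frac{g(a,b)}{R_{a,b}}=\bh_{a,b}^T\bz^a=-\delta+\eps(1-q).
\]
Also $\delta\leq q$, because $\bh_{a,b}$ and $\ba$ are non-negative. This proves~\eqref{eq:main}. It follows that
\[
	(1+\eps)\delta\leq\eps(1-q)+\eps q=\eps .
\]
Exchanging $a$ and $b$ changes the sign of $\delta$, so $|\delta|\leq\eps/(1+\eps)$. Together with Proposition~\ref{prop:basic}, this proves~\eqref{eq:main2} and the last claim of Theorem~\ref{thm:main}.

\paragraph{The number of moves.}
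Let $R_{\min}$ and $R_{\max}$ be the smallest and largest effective resistance between distinct nodes. A difference of two probability vectors is a convex combination of vectors $\be_a-\be_b$, so $0\leq\Psi_\eps\leq(1+\eps)R_{\max}$ for all placements. By~\eqref{eq:move}, each move decreases $\Psi_\eps$ by at least $(\eps-w)R_{\min}\min_jw_j$. It remains to note that $R_{\max}\leq n/\min_\ell\beta_\ell$, by comparison with a path joining the two nodes, and that $1/R_{a,b}=(L\bh_{a,b})_a\leq n\max_\ell\beta_\ell$ for all $a\neq b$. \qed

\section{Proof of Theorem~\ref{thm:scaling}}
\label{app:c}
For uncorrelated fluctuations, assumption~\eqref{eq:assumption} holds and $\var(\omega_i)=\sigma^2\pi_i$. From
\begin{equation}
\label{eq:expand}
	\pp(\bpi)=\bmu+\sum_{i\in V}\omega_i(\be_i-\bpi)
\end{equation}
we obtain $\E\cH_s(\bpi)=\frac{\sigma^2}{2}\sum_i\pi_i\|\be_i-\bpi\|^2$. Now average~\eqref{eq:allpairs}, with $\eps=w$, using the weights $\pi_a\alpha_b$:
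\begin{align*}
	0\leq\sum_{a,b}\pi_a\alpha_b\,g(a,b)
	&=-\|\ba-\bpi\|^2+w\sum_a\pi_a\ip{\be_a-\ba}{\be_a-\bpi}\\
	&=-\|\ba-\bpi\|^2+w\sum_a\pi_a\|\be_a-\bpi\|^2 .
\end{align*}
The last equality holds because $\sum_a\pi_a(\be_a-\bpi)=\bm 0$. The first claim now follows from~\eqref{eq:loss}.

Suppose next that all variances are equal, and hence equal to $\sigma^2/n$. For a line $\ell=(a,b)$, let $q$ and $\delta$ be as in Appendix~\ref{app:b}. By~\eqref{eq:h} and~\eqref{eq:expand},
\[
	\var f_\ell(\bpi)=\frac{\sigma^2}{n}(\beta_\ell R_{a,b})^2\sum_{i\in V}\big(h_{a,b}(i)-q\big)^2 .
\]
Proposition~\ref{prop:basic} then gives, for any load-sharing vector,
\begin{equation}
\label{eq:ratio}
	\frac{\var f_\ell(\ba)}{\var f_\ell(\bpi)}=1+\frac{n\,\delta^2}{\sum_{i}(h_{a,b}(i)-q)^2}.
\end{equation}
Orient $\ell$ so that $\delta\geq0$. The terms $i=a$ and $i=b$ contribute $(1-q)^2+q^2>0$ to the denominator. By~\eqref{eq:main}, this contribution is at least $\delta^2(w^{-2}+1)$, which proves the second claim. \qed

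\section{Proof of Theorem~\ref{thm:restricted}}
\label{app:d}
We first show that a few linear equations suffice to control all line flows of a profile with bounded entries. The key estimate is~\eqref{eq:visit} below. It says that a random walk is unlikely to visit any given node before it reaches a suitable small set. With a larger constant, such a set is also provided by approximately stable committees~\cite{JMW}, the voters being trajectories that rank the nodes by time of first visit. We derive the estimate from Appendix~\ref{app:b} to keep the proof self-contained.

\begin{lemma}
\label{lem:subspace}
Let $\bl\in\R^n$ be non-negative and non-zero, and let $r\geq1$ be an integer. There is a subspace $W\subseteq\R^n$ of codimension at most $r$, consisting of balanced vectors, such that
\[
	D(\bz)\leq\frac{\one^T\bl}{r+1} \qquad\text{for all } \bz\in W \text{ with } |z_i|\leq\lambda_i \text{ for every } i\in V .
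\]
\end{lemma}

\begin{proof}
By scaling we may assume that $\one^T\bl=1$. Apply Appendix~\ref{app:b} with $\bl$ in the role of $\bpi$, with $r$ equal shares and with $\eps=1/r$. Let $B$ be the set of nodes used by an $\eps$-stable placement, and let $\bz^a$ and $\bphi^a$ be as in~\eqref{eq:phi}. Define
\[
	W:=\{L\bu : u_b=0 \text{ for all } b\in B\}.
\]
Since $B\neq\emptyset$, the matrix $L$ is injective on these vectors $\bu$. Hence $W$ has codimension $|B|\leq r$.

Let $K$ be the inverse of the principal submatrix of $L$ on $V\setminus B$, extended by zeros to a symmetric $n\times n$ matrix. Fix $a\notin B$. The vector $K\be_a$ vanishes on $B$, and $LK\be_a$ agrees with $\be_a$ outside $B$. Lemma~\ref{lem:max} gives $0\leq K_{i,a}\leq K_{a,a}$ for all $i$, and $K_{a,a}>0$. The entries of $LK\be_a$ on $B$ are therefore non-positive, so $LK\be_a=\be_a-\bm\eta$ for a probability vector $\bm\eta$ supported on $B$. By stability,
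\[
	0\leq(\be_a-\bm\eta)^T\bphi^a=(K\be_a)^T\bz^a=\eps K_{a,a}-(1+\eps)\sum_i\lambda_iK_{i,a},
\]
that is,
\begin{equation}
\label{eq:visit}
	\sum_i\lambda_i\frac{K_{i,a}}{K_{a,a}}\leq\frac1{r+1}.
\end{equation}

For $b\neq a$, the vector $(K_{a,b}/K_{a,a})K\be_a-K\be_b$ vanishes on $B\cup\{a\}$, and its image under $L$ is non-positive elsewhere. By Lemma~\ref{lem:max} it is non-positive, which means that
\[
	K_{i,a}-K_{i,b}\leq\frac{K_{i,a}}{K_{a,a}}\,(K_{a,a}-K_{a,b}) \qquad\text{for all } i\in V.
\]
The right-hand side is non-negative, so~\eqref{eq:visit} yields
\[
	\sum_i\lambda_i\max\{K_{i,a}-K_{i,b},\,0\}\leq\frac{K_{a,a}-K_{a,b}}{r+1}.
\]
This inequality also holds for $a\in B$, when both sides are zero. Adding the same inequality with $a$ and $b$ exchanged, we obtain for all $a\neq b$
\begin{equation}
\label{eq:green}
	\sum_i\lambda_i|K_{i,a}-K_{i,b}|\leq\frac{(\be_a-\be_b)^TK(\be_a-\be_b)}{r+1}\leq\frac{R_{a,b}}{r+1}.
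\end{equation}
For the last step, note that $R_{a,b}$ is the maximum of $2(u_a-u_b)-\bu^TL\bu$ over all $\bu$, while $(\be_a-\be_b)^TK(\be_a-\be_b)$ is its maximum over the vectors $\bu$ that vanish on $B$.

Finally, let $\bz=L\bu$ with $\bu$ vanishing on $B$. Then $\bu=K\bz$, and by~\eqref{eq:h}
\[
	R_{a,b}\,\bh_{a,b}^T\bz=u_a-u_b=\sum_iz_i(K_{i,a}-K_{i,b}).
\]
If $|z_i|\leq\lambda_i$ for all $i$, the claim follows from~\eqref{eq:green}.
\end{proof}

The next lemma covers both parts of the theorem. Let $I$ be a finite set, partitioned into groups. Each index $i\in I$ has a node $v_i\in V$ and a weight $\gamma_i\in(0,w]$, and the weights are constant within each group. For $\bx\in\R^I$ write $A\bx:=\sum_{i\in I}\gamma_ix_i\be_{v_i}$.

\begin{lemma}
\label{lem:round}
Let $\bx\in[0,1]^I$ have an integer sum on each group and satisfy $\sum_i\gamma_ix_i=1$. There is $\by\in\{0,1\}^I$ with the same group sums, equal to $\bx$ wherever $\bx$ is an integer, such that $D(A\by-A\bx)\leq40\,w\ln(e/w)$.
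\end{lemma}

\begin{proof}
We modify $\bx$ in steps that preserve the group sums, and hence also $\sum_i\gamma_ix_i$. Let $F=\{i:0<x_i<1\}$ and $s=|F|$, and suppose that $s\geq6$. Apply Lemma~\ref{lem:subspace} with
\[
	r=\lfloor s/6\rfloor, \qquad \bl=\sum_{i\in F}\gamma_i\min\{1,5x_i\}\,\be_{v_i},
\]
and note that $\one^T\bl\leq\min\{ws,5\}$. Consider the polytope of all vectors $\bx'$ that agree with $\bx$ outside $F$, have the same group sums as $\bx$, and satisfy
\[
	A\bx'-A\bx\in W, \qquad 0\leq x'_i\leq\min\{1,6x_i\} \quad\text{for } i\in F.
\]
It contains $\bx$. Each of its points satisfies $|x'_i-x_i|\leq\min\{1,5x_i\}$ for $i\in F$. Since $r+1>s/6$, Lemma~\ref{lem:subspace} gives
\begin{equation}
\label{eq:step}
	D(A\bx'-A\bx)\leq\min\{6w,\ 30/s\}.
\end{equation}

Choose a vertex $\bx'$ of the polytope that minimizes $\sum_{i\in F}x'_i/x_i$. The minimum is at most $s$, so at most $s/6$ indices in $F$ have $x'_i=6x_i$. A group that meets $F$ does so in at least two indices, because its sum is an integer. The coordinates in $F$ are thus subject to at most $s/2+r\leq2s/3$ linear equations. At a vertex, at most that many of them lie strictly between their bounds. All remaining coordinates equal $0$ or $1$, so $\bx'$ has at most $5s/6$ fractional coordinates.

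Replace $\bx$ by $\bx'$ and repeat until $s\leq5$. Then round the remaining coordinates in any way that preserves the group sums. As $D$ satisfies the triangle inequality, it suffices to add up the contributions of the steps.
\begin{itemize}
	\item[(i)] By~\eqref{eq:step}, the steps with $s\geq\max\{6,5/w\}$ contribute at most $6w\sum_{j\geq0}(5/6)^j=36w$.
	\item[(ii)] If there are $T\geq1$ steps with $6\leq s<5/w$, then $6\leq(5/6)^{T-1}\cdot5/w$, so that $(6/5)^T\leq1/w$. These steps contribute at most $6wT\leq33\,w\ln(1/w)$.
	\item[(iii)] The final rounding changes $A\bx$ by a balanced vector $\bz$ with $\sum_i|z_i|\leq5w$. Since $\bm 0\leq\bh_{a,b}\leq\one$, it contributes at most $5w/2$.
\end{itemize}
The total is at most $40\,w\ln(e/w)$.
\end{proof}

For arbitrary shares, take one group for each load $j$. This group has one index for every node $v\in S$, with weight $w_j$ and value $\pi_v$. Since $\bpi$ vanishes outside $S$, each group sums to one and $A\bx=\bpi$. The vector $\by$ of Lemma~\ref{lem:round} selects one node of $S$ for each load, and $A\by$ is the load-sharing vector of this placement.

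For equal shares, take a single group with weight $1/k$. For each $v\in S$ it contains $\lfloor k\pi_v\rfloor$ indices with value one and one index with value $k\pi_v-\lfloor k\pi_v\rfloor$. The group sum is $k$, and again $A\bx=\bpi$. The vector $\by$ now places $\lfloor k\pi_v\rfloor$ or $\lceil k\pi_v\rceil$ loads at each node $v$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:e}
The following lemma is due to Newman and Nikolov~\cite{NN} for values $\pm1$. Since several loads may share a node, we need it for all odd integers. We reproduce their induction in that generality.

\begin{lemma}[Three permutations]
\label{lem:perm}
For every integer $t\geq0$, a set of $3^t$ elements has three orderings with the following property. For every assignment $\chi$ of odd integers to the elements, some initial segment of one of the orderings has a sum of absolute value at least $(t+3)/3$.
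\end{lemma}

\begin{proof}
For $t=0$ there is only one ordering, which we use three times. For $t\geq1$, split the set into blocks $A_1,A_2,A_3$ of size $3^{t-1}$, with indices read modulo three. The three orderings list the blocks as $A_1A_2A_3$, $A_3A_1A_2$ and $A_2A_3A_1$. Within each block, the $j$-th ordering follows the $j$-th ordering of level $t-1$.

Let $X$ be the total sum of $\chi$. For each ordering take the largest sum of an initial segment, possibly empty, and let $P$ be the sum of these three numbers. We claim that
\begin{equation}
\label{eq:ind}
	P\geq t+2+X+\min\{X,0\}.
\end{equation}
For $t=0$ we have $P=3\max\{X,0\}$, and the claim holds because $|X|\geq1$.

For $t\geq1$, let $X_i$ be the sum over $A_i$, which is odd. In the three orderings, the block $A_i$ is preceded once by nothing, once by $A_{i-1}$, and once by both other blocks. Using initial segments that end in $A_i$, the induction hypothesis gives
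\[
	P\geq X_{i-1}+(X-X_i)+\big(t+1+X_i+\min\{X_i,0\}\big)=t+1+X+X_{i-1}+\min\{X_i,0\}.
\]
If two of the block sums are positive, choose $i$ so that they are $X_{i-1}$ and $X_i$. Then $X_{i-1}+\min\{X_i,0\}\geq1$. Otherwise two of them are negative, and we choose $i$ so that they are $X_i$ and $X_{i+1}$. Then $X_{i-1}+\min\{X_i,0\}=X-X_{i+1}\geq X+1$. In both cases~\eqref{eq:ind} follows.

After replacing $\chi$ by $-\chi$ if necessary, we have $X\geq1$ and hence $P\geq t+3$.
\end{proof}

Let $S$ be a set of $2k$ nodes and let $t=\lfloor\log_3(2k)\rfloor$. By parity, $3^t<2k$. Order $3^t$ of the nodes of $S$ in the three ways given by Lemma~\ref{lem:perm}, and append the other nodes of $S$ to each ordering. Add three disjoint paths, each with $2k$ new nodes and with lines of susceptance $M:=648k^4$. For $j=1,2,3$, join each $i\in S$ by a line of susceptance one to the node of the $j$-th path whose position is that of $i$ in the $j$-th ordering. The resulting network is connected and has $8k$ nodes, all of degree at most three. With i.i.d.\ fluctuations on $S$, we have $\pi_i=1/(2k)$ for $i\in S$.

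Consider a placement in $S^k$ with equal shares that puts $y_i$ loads at node $i$. The vector $\bz=\bpi-\ba$ is supported on $S$, where
\[
	z_i=\frac{\chi_i}{2k}, \qquad \chi_i:=1-2y_i ,
\]
and every $\chi_i$ is odd. By Thomson's principle~\cite{DS}, the flow $(d_\ell(\ba))_{\ell\in E}$ minimizes the energy $\sum_\ell d_\ell^2/\beta_\ell$ among all flows with injections $\bz$. Write its value on the line from $i\in S$ to the $j$-th path as $z_i/3+\xi_{i,j}$. Since $\sum_j\xi_{i,j}=0$, its energy on the lines of susceptance one is
\[
	\frac13\sum_{i\in S}z_i^2+\sum_{i,j}\xi_{i,j}^2 .
\]
Because $\bz$ is balanced, there is also a flow with injections $\bz$ that sends exactly $z_i/3$ from each $i\in S$ to each path. It carries at most $1/3$ on each of the fewer than $6k$ lines of the paths, so its energy is at most $\frac13\sum_iz_i^2+k/M$. Comparing the two energies gives $\sum_{i,j}\xi_{i,j}^2\leq k/M$.

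By Lemma~\ref{lem:perm}, some ordering $j$ has a non-empty initial segment $J$ with $|J|\leq3^t<2k$ and $|\sum_{i\in J}\chi_i|\geq(t+3)/3$. Let $\ell$ be the line of the $j$-th path between positions $|J|$ and $|J|+1$. Flow conservation and the Cauchy--Schwarz inequality yield
\[
	|d_\ell(\ba)|=\Big|\sum_{i\in J}\Big(\frac{\chi_i}{6k}+\xi_{i,j}\Big)\Big|\geq\frac{t+3}{18k}-\sqrt{2k\cdot\frac kM}=\frac{t+2}{18k}.
\]
Since $t+2>\log_3(6k)$ and $18\ln3<20$, the right-hand side is at least $\ln(ek)/(20k)$. \qed

\end{document}
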